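# A Blind Window for the Weisfeiler–Lehman Kernel Stein Test of Inhomogeneous Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein test IRG-gKSS assesses the fit of an inhomogeneous random graph model from one network, typically using three rounds of the Weisfeiler–Lehman kernel. We show that its power is monotone neither in the mean degree $d$ nor in the number of rounds. When $\sqrt{n\log n}\ll d\ll n^{3/5}$, the test is asymptotically equivalent to a single weighted edge count, under the null and under a wide class of alternatives with dependent edges. It then misses planted cliques of size $n^{13/20}$, and with estimated block probabilities its $P$-value tends to one. Against generic blockmodels of the null density, the test is consistent on both sides of this window, and we locate both transitions. With two rounds there is no such window.

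## 1 INTRODUCTION

A network is usually observed only once, so the fit of a random graph model has to be judged from a single realisation. For inhomogeneous random graphs (IRGs), in which edges are independent, Fatima and Reinert (2025) propose the test IRG-gKSS. It uses a graph kernel to compare the observed network with all networks that differ from it in one vertex pair. Their default is the Weisfeiler–Lehman (WL) kernel of Shervashidze et al. (2011) with height $h=3$. A denser network carries more information, and a higher WL kernel distinguishes more graphs. Does either make the test more powerful?

The available theory does not cover this kernel. The normal approximations in Xu and Reinert (2021), where graph kernel Stein statistics were introduced, and in Fatima and Reinert (2025) require a kernel that is a product over vertex pairs. The same holds for the power bound in the latter paper; see Barbour et al. (2026) for a survey of the area. Weckbecker et al. (2022) compare kernels by simulation, and find that a kernel encoding only edge density is often competitive. We know of no published theorem on the power of these tests with the WL kernel.

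Two other lines of work are relevant. Expressive graph kernels are known to suffer from *diagonal dominance*, where each graph resembles only itself (Yanardag and Vishwanathan, 2015). Also, a few rounds of colour refinement distinguish all vertices of a random or randomly perturbed graph (Babai et al., 1980; Czajka and Pandurangan, 2008; Mossel and Ross, 2019; Gaudio et al., 2022; Anastos et al., 2024). For a Stein statistic, we need to compare colours across all one-pair perturbations of a graph at once, and to weigh the rounds against each other.

This paper makes four contributions.

1. For $d\gg\sqrt{n\log n}$, we show that each round after the second adds to the statistic an exact function of the Brier score.
2. We show that these rounds drown out the first two when $d\ll n^{3/5}$. This holds for general IRG nulls and for alternatives with dependent edges.
3. In this window, we find the threshold $n^{1/2}d^{3/10}$ for detecting a planted clique, and show that the test with estimated parameters almost never rejects.
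4. We identify what the statistic measures outside the window, and determine both edges of the window for blockmodel alternatives.

## 2 BACKGROUND

### 2.1 Inhomogeneous Random Graph Models

Let $E$ be the set of the $N=\binom n2$ pairs from $\{1,\dots,n\}$. A graph is a vector $\mathbf x\in\{0,1\}^E$, and $\mathbf x^s$ is $\mathbf x$ with coordinate $s$ flipped. Under IRG$(\mathbf p)$ the coordinates are independent with means $p_s$. We also view $\mathbf p$ as a symmetric matrix with zero diagonal. In an Erdős–Rényi mixture model (ERMM), $p_{uv}$ depends only on given groups of $u$ and $v$. The model ER$(n,\rho)$ has $p_s=\rho$ for all $s$.

Throughout, $\rho=d/n$ with $d=d(n)$, and limits are taken as $n\to\infty$ with $h$ fixed. We write $a\ll b$ for $a/b\to0$, and $c,C$ for positive constants that may change between lines. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$.

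### 2.2 The Weisfeiler–Lehman Kernel

Fix any deterministic initial colours $\chi_0(v)$, such as group labels. The colour $\chi_{\ell+1}(v)$ consists of $\chi_\ell(v)$ and the multiset of the colours $\chi_\ell(y)$ of the neighbours $y$ of $v$. With orthonormal vectors $e_\chi$ indexed by colours, put
$$\phi_\ell(\mathbf x)=\sum_v e_{\chi_\ell(v)},\qquad k_\ell(\mathbf x,\mathbf x')=\langle\phi_\ell(\mathbf x),\phi_\ell(\mathbf x')\rangle .$$
The WL kernel of height $h$ is $k_0+\dots+k_h$.

### 2.3 The IRG-gKSS Test

Give the pair $s$ the *weight* $w_s=|x_s-p_s|$. The Stein operator of Fatima and Reinert (2025) can be written as
$$\mathcal Af(\mathbf x)=\frac1N\sum_{s\in E}w_s\{f(\mathbf x^s)-f(\mathbf x)\}.$$
It satisfies the Stein identity $\mathbb E\mathcal Af(\mathbf X_0)=0$ for $\mathbf X_0\sim\mathrm{IRG}(\mathbf p)$. The statistic IRG-gKSS is the supremum of $|\mathcal Af(\mathbf x)|$ over the unit ball of the reproducing kernel Hilbert space. For the WL kernel,
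$$T_h:=N^2\,\text{IRG-gKSS}^2(\mathbf p;\mathbf x)=\sum_{\ell=1}^hS_\ell,\qquad S_\ell=\Big\|\sum_sw_s\{\phi_\ell(\mathbf x^s)-\phi_\ell(\mathbf x)\}\Big\|^2 .$$
We study this scalar-kernel statistic, and not its vector-valued or re-sampled variants. The test is two-sided. As the number of Monte Carlo samples grows, its $P$-value becomes
$$\mathrm{pv}(\mathbf x)=2\min\big\{\mathbb P(T_h(\mathbf X_0)\le T_h(\mathbf x)),\ \mathbb P(T_h(\mathbf X_0)\ge T_h(\mathbf x))\big\}.$$
The *power* at level $\alpha\in(0,1)$ is $\mathbb P(\mathrm{pv}(\mathbf X)\le\alpha)$. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

### 2.4 The Brier Score

Let $W=\sum_sw_s$ and $V=\sum_sw_s^2$, so that $V$ is the Brier score of the forecasts $p_s$. Put
$$\mu=2\sum_sp_s(1-p_s),\qquad \sigma^2=\sum_s(1-2p_s)^2p_s(1-p_s),\qquad Z=\frac1\sigma\sum_s(1-2p_s)(x_s-p_s).$$
Then $W=\mu+\sigma Z$ and $V=W-\mu/2$. The statistic $Z$ is the calibration statistic of Spiegelhalter (1986). For an ER null with $\rho<1/2$, it is the standardised number of edges.

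## 3 COLLAPSE OF THE STEIN STATISTIC

Complete proofs of all results are in the Supplementary Material.

### 3.1 An Exact Identity

**Theorem 3.1.** *Let $\mathbf X\sim\mathrm{IRG}(\mathbf q)$, where all $q_s\ge\varepsilon$ and $n\varepsilon^2\gg\log n$. Suppose that each vertex lies in at most $n/10$ pairs with $q_s>1/2$. Then w.o.p., for every $\ell\ge3$, the Gram matrix of $k_\ell$ on the $N+1$ graphs $\mathbf X$ and $(\mathbf X^s)_{s\in E}$ is $n$ times the identity. On this event, for every $\mathbf p$ and every $h\ge2$,*
$$T_h=T_2+(h-2)\,n\,(W^2+V).\tag{1}$$

**Remark 3.2.** For the Gaussian kernel $(1-\eta)^{\|\mathbf x-\mathbf x'\|^2}$, direct expansion gives $N^2\,\text{IRG-gKSS}^2=\eta^2W^2+\eta(2-\eta)V$. Each round after the second therefore acts as $n$ times a Gaussian kernel of bandwidth zero.

### 3.2 The Blind Window

**Assumption 3.3.** There are constants $0<\delta\le1\le L$ such that

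1. the null probabilities satisfy $\delta\rho\le p_s\le L\rho$;
2. conditionally on a possibly random matrix $\mathbf q$, we have $\mathbf X\sim\mathrm{IRG}(\mathbf q)$, where $q_s\ge\delta\rho$ for all $s$ and $\sum_{s\ni v}q_s\le Ld$ for all $v$.

For example, $\mathbf X$ may be the union of an arbitrary random graph of maximum degree at most $(L-\delta)d$ and an independent ER$(n,\delta\rho)$ graph.

**Theorem 3.4.** *Let $h\ge3$, let Assumption 3.3 hold, and let*
$$\sqrt{n\log n}\ll d\ll n^{3/5}.\tag{2}$$

1. *We have $\mathrm{pv}(\mathbf X)=2\Phi(-|Z(\mathbf X)|)+o_P(1)$.*
2. *Suppose instead that the null matrix is the maximum likelihood fit to $\mathbf X$ of an ERMM with given groups, each of size at least $\delta n$. Then the $P$-value tends to $1$ in probability.*

The idea of the proof is that the last term in (1) fluctuates on the scale $n\mu\sigma\asymp n^{5/2}d^{3/2}$. The whole of $T_2$ is $O(nd^4)$, which is of smaller order exactly when $d\ll n^{3/5}$.

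**Remark 3.5.**

1. The test can be severely biased. Cover all but $O(d)$ vertices by disjoint cliques of size $\lfloor0.9d\rfloor$. Add the other edges independently, with a common probability chosen so that the expected number of edges is $N\rho$. Against ER$(n,\rho)$ we have $Z\Rightarrow\mathcal N(0,0.1)$. The limiting power at the 5% level is $2\Phi(-z\sqrt{10})<10^{-9}$.
2. Part 2 concerns the estimated version IRG-gKSS_e. In Tables 1 and 2 of Fatima and Reinert (2025), this version with the WL kernel has rejection rate $0.00$ in all six settings. Those networks are too small for our theorem to apply, so the agreement is only suggestive.

### 3.3 Planted Cliques

We plant a clique as in the experiments of Fatima and Reinert (2025). Draw an ER$(n,\rho)$ graph, add the missing edges on a uniformly chosen set of $K$ vertices, and delete the same number of edges uniformly from those outside the clique.

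**Theorem 3.6.** *Let $h\ge3$, assume (2), and let $2\le K\le\sqrt{nd/2}$. The power of the test of ER$(n,\rho)$ tends to $\alpha$ if $K\ll n^{1/2}d^{3/10}$, and to $1$ if $K\gg n^{1/2}d^{3/10}$.*

Under (2), the expected number of 6-cliques in the null model is at most $(d^5/n^3)^3\to0$. A search for a 6-clique therefore detects every $K\ge6$, whereas IRG-gKSS misses $K=n^{13/20}$.

## 4 THE EDGES OF THE WINDOW

### 4.1 What the Statistic Measures

The next result shows that the highest round that does not yet reach the whole graph counts walks.

**Theorem 4.1.** *Let $\mathbf X\sim\mathrm{IRG}(\mathbf q)$, with all $p_s,q_s\in[\delta\rho,L\rho]$. Suppose that, for some $\ell\in\{2,\dots,h\}$,*
$$d\ge\log^3n,\qquad d^{\ell-1}\ll n,\qquad\text{and either }\ \ell=h\ \text{ or }\ d^\ell\gg n\log n.\tag{3}$$
*Then*
$$T_h=S_1+(h-\ell)\,nW^2+(1+o_P(1))\,\big\|\mathbf q^{\ell-1}(\mathbf q+\mathbf p)\mathbf 1\big\|^2 .\tag{4}$$
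*The squared norm has order $nd^{2\ell}$. If $\mathbf q=\mathbf p$, then $\mathbb ES_1=O(nd^3)$.*

This explains the position of the window. Let $d=n^a$ with $1/\ell<a<1/(\ell-1)$ and $\ell<h$. The noise $n^{5/2}d^{3/2}$ exceeds the signal $nd^{2\ell}$ when $a<3/(4\ell-3)$. This is compatible with $a>1/\ell$ only for $\ell=2$.

### 4.2 Power Against Blockmodels

Take the null ER$(n,\rho)$. As the alternative, take an ERMM with finitely many groups of sizes $\pi_in+O(1)$ and edge probabilities $\rho\kappa_{ij}$, where $\pi_i>0$ and $\kappa_{ij}=\kappa_{ji}>0$ are fixed. With $A_{ij}=\sqrt{\pi_i\pi_j}\,\kappa_{ij}$ and $\mathbf u=(\sqrt{\pi_i})_i$, define
$$m_j=\mathbf u^\top A^j\mathbf u,\qquad \Lambda_\ell=m_{2\ell}+2m_{2\ell-1}+m_{2\ell-2},\qquad \gamma=\min_{i,j}\sum_k\pi_k\kappa_{ik}\kappa_{kj}.$$
We assume $m_1=1$, so that the two models have the same density. We also assume $m_2>1$, which says that the limiting degree ratios $\sum_j\pi_j\kappa_{ij}$ are not all equal. Then $\Lambda_\ell>4$; see Section C.5.

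**Theorem 4.2.** *In this setting, put $\beta_*=3/(8\min\{1,\gamma\})$. For $h\ge3$ the following hold.*

1. *If (3) holds with some $\ell\ge3$, then the power tends to $1$. For $h=3$ this is the range $\log^3n\le d\ll\sqrt n$.*
2. *Let $d\gg\sqrt n$ and $d^2/(n\log n)\to\beta\in[0,\infty)$. If $\beta<\beta_*$ and $\gamma\ne1$, then the power tends to $1$. If $\beta>\beta_*$, then it tends to $\alpha$.*
3. *Let $\sqrt{n\log n}\ll d\ll n$ and $d/n^{3/5}\to\theta\in[0,\infty]$. Then the power tends to*
$$\Phi(\tau-z)+\Phi(-\tau-z),\qquad \tau=\frac{(\Lambda_2-4)\,\theta^{5/2}}{\sqrt2\,(h-2)} .$$

*For $h=2$, the power tends to $1$ throughout $\log^3n\le d\ll n$.*

**Remark 4.3.**

1. Take $h=3$ and two equal groups with $\kappa_{11}=2$, $\kappa_{12}=1/2$ and $\kappa_{22}=1$, so that $\gamma=5/8$. As $d$ increases, the limiting power drops from $1$ to $\alpha$ at $d=\sqrt{0.6\,n\log n}$. It returns to $1$ on the scale $n^{3/5}$.
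2. In part 2 with $\gamma<1$ and $\beta<\beta_*$, the proof shows that the test rejects because $T_h$ is too *small*. The two-sided rule of Fatima and Reinert (2025) is needed there, since an upper-tail test would have power tending to zero.

## 5 CONCLUSION

Once a round of the WL kernel distinguishes every one-pair perturbation of a network, that round tells the Stein statistic only the Brier score. In the window (2), the fluctuations of this score hide the structural information in the earlier rounds. A third round can thus turn a consistent test into one whose power equals its level. For networks of diameter two, our results favour $h=2$ over $h\ge3$.

The results are asymptotic, and we have not studied by simulation how large $n$ must be for the window to appear. Theorem 4.2 leaves open $d<\log^3n$, $d\asymp\sqrt n$ and $d\asymp n$, as well as $\beta=\beta_*$, and $\gamma=1$ with $\beta<\beta_*$. For $h\ge4$ it also omits the ranges in which $d^j$ lies between the orders $n$ and $n\log n$, for $3\le j<h$.

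# Supplementary Material

## LIST OF NOTATIONS

Quantities refer to the graph $\mathbf x$. With a superscript $s$ they refer to $\mathbf x^s$, where $\mathbf x^\emptyset=\mathbf x$.

| Symbol | Meaning |
|---|---|
| $\Gamma_j(v)$, $B_j(v)$ | vertices at distance exactly $j$, and at most $j$, from $v$ |
| $\Delta$ | maximum degree |
| $\omega(v)$, $\omega_*$ | $\sum_{s\ni v}w_s$, and its maximum over $v$ |
| $w(F)$ | total weight of the pairs inside the vertex set $F$ |
| $r_\ell(v)$ | total weight of the pairs that meet $B_{\ell-1}(v)$ |
| $R_\ell$ | $\sum_vr_\ell(v)^2$ |
| $H(v)$ | the vector whose entry $H_i(v)$ counts the neighbours of $v$ of degree $i$ |

We call $\mathbf x$ *separated* if $\|H(u)-H(v)\|_1>8$ for all $u\ne v$.

## A FLIPS AND COLOURS

This section is deterministic. The colour $\chi_\ell(v)$ determines $\chi_j(v)$ for $j\le\ell$, and $\chi_2(v)$ determines $H(v)$. By a standard induction, $\chi_\ell(v)$ also determines the number of walks of length $\ell$ from $v$.

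**Lemma A.1.** *For $s\in E$ and $\ell\ge1$, we have $\chi^s_\ell(v)\ne\chi_\ell(v)$ if and only if $s$ meets $B_{\ell-1}(v)$.*

*Proof.* A shortest path from $v$ to the set $s$ does not use the pair $s$, so its length $j$ is the same in $\mathbf x$ and $\mathbf x^s$. Of these two graphs, the one containing the edge $s$ has strictly more walks of length $j+1$ from $v$. Hence the colours differ if $j\le\ell-1$.

If $j\ge\ell$, then $v$ has the same neighbours in both graphs. These neighbours and $v$ itself are at distance at least $\ell-1$ from $s$, so the colours agree by induction on $\ell$. ∎

**Lemma A.2.** *Let $\mathbf x$ be separated, let $s,t\in E\cup\{\emptyset\}$, and suppose that $\chi^s_\ell(u)=\chi^t_\ell(v)$.*

1. *If $\ell\ge2$, then $u=v$.*
2. *If $\ell\ge3$, then $v$ has the same neighbours in $\mathbf x^s$ and $\mathbf x^t$, and $\chi^s_{\ell-1}(y)=\chi^t_{\ell-1}(y)$ for each such neighbour $y$.*

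*Proof.* A flip either adds or removes one neighbour of a given vertex, or changes the degrees of at most two of its neighbours. It therefore moves $H$ by at most $4$ in $\|\cdot\|_1$. From $H^s(u)=H^t(v)$ we get $\|H(u)-H(v)\|_1\le8$, which proves part 1.

For part 2, equality of the colours gives a bijection between the two neighbourhoods that preserves the colours of round $\ell-1$. By part 1 it is the identity. ∎

Partition the pairs $s$ that meet $B_{\ell-1}(v)$ into *$(v,\ell)$-classes* according to the value of $\chi^s_\ell(v)$. Define
$$J_\ell=\sum_v\ \sum_{s,t\text{ in the same }(v,\ell)\text{-class}}w_sw_t ,$$
where the inner sum is over ordered pairs $(s,t)$ and includes $s=t$.

**Lemma A.3.** *We always have $S_1\le8W^2$. If $\mathbf x$ is separated and $\ell\ge2$, then*

1. *$S_\ell=R_\ell+J_\ell$ and $0\le J_\ell\le R_\ell$;*
2. *each $(v,\ell)$-class has weight at most $(\Delta+1)\omega_*$;*
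3. *each $(v,2)$-class has weight at most $(1+3\max_iH_i(v))\,\omega_*$.*

*Proof.* Write $S_\ell=\|\sum_v\xi_{\ell,v}\|^2$, where
$$\xi_{\ell,v}=\sum_sw_s\big(e_{\chi^s_\ell(v)}-e_{\chi_\ell(v)}\big).\tag{5}$$
By Lemma A.1, $\|\xi_{1,v}\|\le\sqrt2\,\omega(v)$. Since $\sum_v\omega(v)=2W$, the bound on $S_1$ follows.

For $\ell\ge2$, the vectors $\xi_{\ell,v}$ have disjoint supports by Lemma A.2. By Lemma A.1, the coordinate of $\xi_{\ell,v}$ at $\chi_\ell(v)$ is $-r_\ell(v)$. Its other non-zero coordinates are the weights of the $(v,\ell)$-classes, which sum to $r_\ell(v)$. This gives part 1.

For part 2, we show by induction on $\ell$ that all members of a class meet a single ball $B_1(y)$. Let $s$ be a member. If $s$ meets $B_1(v)$, then every member changes $\chi_2(v)$, and we take $y=v$. Otherwise $\ell\ge3$. Let $v'$ follow $v$ on a shortest path to $s$. By Lemma A.2, the class lies inside the $(v',\ell-1)$-class of $s$, and the induction hypothesis applies.

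For part 3, a member $s$ changes the number of walks of length one or two from $v$. Hence $H^s_i(v)\ne H_i(v)$ for some $i$. Every other member changes the same entry, so it contains $v$ or a neighbour of $v$ of degree $i-1$, $i$ or $i+1$. ∎

We record the resulting orders of magnitude. Suppose that $d\ge1$, $\rho\to0$, $p_s\in[\delta\rho,L\rho]$, $\Delta=O(d)$ and $\mathbf x$ is separated. Then $p_s\le w_s\le x_s+p_s$. It follows that every class has weight $O(d^2)$, and that for $\ell\ge2$
$$\begin{gathered}W\asymp\mu\asymp\sigma^2\asymp nd,\qquad \omega_*=O(d),\qquad r_\ell(v)=O(d^\ell),\\ S_1=O(n^2d^2),\qquad S_\ell=O(nd^{2\ell}).\end{gathered}\tag{6}$$

## B SEPARATION OF RANDOM GRAPHS

Let $Y$ be a sum of independent Bernoulli variables, with variance $\varsigma^2$. The identity $|1-q+qe^{it}|^2=1-4q(1-q)\sin^2(t/2)$ gives
$$|\mathbb Ee^{itY}|\le\exp\{-2\varsigma^2\sin^2(t/2)\}.$$
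Fourier inversion on $\mathbb Z$ and on $\mathbb Z/2k\mathbb Z$ then yields, for every integer $j$,
$$\mathbb P(Y=j)\le\frac C\varsigma,\qquad \Big|\mathbb P(Y\equiv j\bmod 2k)-\frac1{2k}\Big|\le e^{-2\varsigma^2/k^2}.\tag{7}$$

The next lemma is a robust, inhomogeneous form of the uniqueness of degree profiles due to Czajka and Pandurangan (2008) and Mossel and Ross (2019). Sorting degrees by residues is a device used by Gaudio et al. (2022). Call a pair *light* if $q_s\le1/2$.

**Lemma B.1.** *Let $\mathbf X\sim\mathrm{IRG}(\mathbf q)$, where all $q_s\ge\varepsilon$ and $n\varepsilon\ge c\log^3n$. Suppose that each vertex lies in at most $n/10$ pairs that are not light. Then $\mathbf X$ is separated w.o.p., uniformly over such $\mathbf q$.*

*Proof.* Fix $u\ne v$ and expose the pairs that meet $\{u,v\}$. Let $I=\Gamma_1(u)\setminus B_1(v)$, and let $I'$ be the complement of $B_1(u)\cup B_1(v)$.

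At least $0.9n-2$ vertices belong to $I$ independently, each with probability at least $\varepsilon/2$. For each $y\notin\{u,v\}$, at least $0.7n-3$ vertices form light pairs with all of $u,v,y$. These belong to $I'$ independently, each with probability at least $1/4$. By Chernoff's bound, w.o.p. $|I|\ge n\varepsilon/4$ and each $y\in I$ has at least $n/10$ light pairs to $I'$. Assume this from now on.

Expose all remaining pairs except those between $I$ and $I'$. This determines $H(v)$ and the degrees of the vertices in $\Gamma_1(u)\setminus I$. The degrees of the vertices in $I$ are now independent Bernoulli sums, each with variance at least $n\varepsilon/20$. Take $k=\lceil\log n\rceil$. By (7), each of these degrees takes each residue modulo $2k$ with probability $(1+o(1))/(2k)$.

For each $y\in I$, reveal which of the $k$ sets $\{2j,2j+1\}$ contains the residue of its degree. By Chernoff's bound, w.o.p. each set receives at least $c\log^2n$ vertices. Given this information, let $Y_j$ count the vertices of $I$ with residue $2j$. The $Y_j$ are independent Bernoulli sums, each with variance at least $c\log^2n$.

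If $\|H(u)-H(v)\|_1\le8$, then every $Y_j$ lies within $8$ of a number that is already determined. By (7), this has probability at most $(C/\log n)^k$, which is $O(n^{-a})$ for every $a$. A union bound over $u$ and $v$ completes the proof. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 3.1

We use the following extension property. For all distinct vertices $v,a$ and every $t\in E\cup\{\emptyset\}$ disjoint from $\{v,a\}$, some $y\notin t$ is adjacent to $v$ and $a$ but to no vertex of $t$.

For large $n$, at least $n/2$ candidates $y$ form only light pairs with the vertices of $t$. They succeed independently, each with probability at least $\varepsilon^2/4$. The property thus fails with probability at most $n^4e^{-n\varepsilon^2/8}$. Together with Lemma B.1, this shows that w.o.p. $\mathbf X$ is separated and has the extension property.

On this event, suppose that $\chi^s_3(u)=\chi^t_3(v)$ with $s,t\in E\cup\{\emptyset\}$. Then $u=v$ by Lemma A.2. Suppose that $s\ne t$. After exchanging them if necessary, there is a vertex $a\in s\setminus t$. Since $v$ has the same neighbours in $\mathbf X^s$ and $\mathbf X^t$, it lies in neither $s$ nor $t$. The extension property gives a neighbour $y$ of $v$ such that $s$ meets $B_1(y)$ and $t$ does not. By Lemma A.1,
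$$\chi_2^s(y)\ne\chi_2(y)=\chi^t_2(y),$$
which contradicts Lemma A.2.

Hence the $n(N+1)$ colours $\chi^s_\ell(v)$ are distinct for $\ell=3$, and so for all $\ell\ge3$. This gives the Gram matrix. Consequently
$$S_\ell=\Big\|\sum_sw_s\phi_\ell(\mathbf X^s)-W\phi_\ell(\mathbf X)\Big\|^2=nV+nW^2 ,$$
and (1) follows. ∎

### C.2 Proof of Theorem 3.4

Given $\mathbf q$, each vertex lies in at most $2Ld=o(n)$ pairs that are not light. So w.o.p. $\mathbf X$ is separated, satisfies the conclusion of Theorem 3.1, and has $\Delta\le2Ld$. This event does not depend on $\mathbf p$. On it, (1), (6), $V\le W$ and $d^2\ge n$ give
$$0\le T_h-(h-2)nW^2\le Cnd^4 .$$
Define a strictly increasing function of $T_h$ by
$$U=\frac1\sigma\left(\sqrt{\frac{T_h}{(h-2)n}}-\mu\right).$$
Since $Z=(W-\mu)/\sigma$, we obtain
$$0\le U-Z\le\frac{Cd^4}{W\sigma}\le C\Big(\frac{d^5}{n^3}\Big)^{1/2}\to0,\tag{8}$$
simultaneously for all $\mathbf p$ that satisfy Assumption 3.3.

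The same bound applies to $\mathbf X_0\sim\mathrm{IRG}(\mathbf p)$. By the Berry–Esseen theorem, the distribution function of $Z(\mathbf X_0)$ is within $C/\sigma$ of $\Phi$. Hence that of $U(\mathbf X_0)$ converges to $\Phi$, uniformly in its argument and in $\mathbf p$. Applying (8) to $\mathbf X$ proves part 1.

For part 2, the fitted probability $\hat p_s$ is the edge density of the block containing $s$. Given $\mathbf q$, its mean lies in $[\delta\rho,2L\rho/\delta]$. By Chernoff's bound, w.o.p. $\hat{\mathbf p}$ satisfies Assumption 3.3 with other constants. The residuals $X_s-\hat p_s$ sum to zero on each block, and $1-2\hat p_s$ is constant there. Thus $Z=0$ at $\hat{\mathbf p}$. By the uniformity just shown, the $P$-value tends to $2\Phi(0)=1$. ∎

### C.3 Proof of Theorem 3.6

Planting preserves the number $m$ of edges, so $Z\Rightarrow\mathcal N(0,1)$. Condition on the clique and on $m$. W.o.p. $m$ lies in $[0.45nd,0.55nd]$, and then planting is possible because $\binom K2\le nd/4$. By symmetry, the edges outside the clique form a uniform set of size $m-\binom K2$.

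So $\mathbf X$ is an IRG conditioned on having $m$ edges, where $q_s=1$ inside the clique and, elsewhere,
$$q_s=\frac{m-\binom K2}{N-\binom K2}\asymp\rho .$$
The conditioning event has probability at least $1/(N+1)$, since a binomial law with integer mean has its mode at the mean. Events that hold w.o.p. for this IRG therefore hold w.o.p. for $\mathbf X$. As $K=o(n)$, these include separation and (1).

Put $K'=\max\{K,d\}$, so that $K'\rho\gg\log n$ and $K'^2\rho\le d^2$. W.o.p. every vertex has $O(d)$ incident edges that are not clique edges, and every vertex outside the clique has $O(K'\rho)$ neighbours in it. Thus $\omega(u)$ is $O(K')$ on the clique and $O(d)$ elsewhere.

Now $r_2(v)\le\sum_{u\in B_1(v)}\omega(u)$, so $r_2(v)$ is $O(K'^2)$ on the clique and $O(d^2)$ elsewhere. On the clique we also have $r_2(v)\ge(1-\rho)\binom K2$. Since $W=O(nd)$, Lemma A.3 and (1) give
$$cK^5\le T_h-(h-2)nW^2\le C(K^5+nd^4).$$
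If $K^5\ll n^{5/2}d^{3/2}$, then $U-Z\to0$ as in (8), and the power tends to $\alpha$. If $K^5\gg n^{5/2}d^{3/2}$, then $U\to\infty$ in probability, and the power tends to $1$. ∎

### C.4 Proof of Theorem 4.1

By Lemma B.1 and Chernoff's bound, w.o.p. $\mathbf X$ is separated and (6) holds.

**The term $R_\ell$.** Let $f_i=\mathbf q^i(\mathbf q+\mathbf p)\mathbf 1$. All entries of $f_i$ have order $d^{i+1}$. W.o.p., $\omega(u)=(1+o(1))f_0(u)$ uniformly in $u$.

Explore the graph from $v$ by breadth-first search. For $j\le\ell-2$, we have w.o.p. $|B_j(v)|=O(d^j)=o(n)$ and $\rho|\Gamma_j(v)|=o(1)$. Given the search up to $\Gamma_j(v)$, the vertices $u\notin B_j(v)$ join $\Gamma_{j+1}(v)$ independently, with probabilities
$$1-\prod_{y\in\Gamma_j(v)}(1-q_{uy})=(1+o(1))\sum_{y\in\Gamma_j(v)}q_{uy}.$$
If $\Gamma_j(v)$ is non-empty, these probabilities sum to at least $cd$. Bernstein's inequality with relative error $d^{-1/4}$ then shows that, except with probability $2e^{-c\sqrt d}$,
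$$\sum_{u\in\Gamma_{j+1}(v)}f_{\ell-2-j}(u)=(1+o(1))\sum_{y\in\Gamma_j(v)}f_{\ell-1-j}(y).$$
Iterating from $j=0$, we find that w.o.p., uniformly in $v$,
$$\sum_{u\in\Gamma_{\ell-1}(v)}\omega(u)=(1+o(1))f_{\ell-1}(v),\qquad|\Gamma_{\ell-1}(v)|\asymp d^{\ell-1}.\tag{9}$$

The sum in (9) differs from $r_\ell(v)$ by at most $r_{\ell-1}(v)+w(\Gamma_{\ell-1}(v))$. The first term is $O(d^{\ell-1})$. The pairs inside $\Gamma_{\ell-1}(v)$ are still unexposed, and their total weight has conditional mean $O(\rho d^{2\ell-2})=o(d^\ell)$. By Chernoff's bound it is $o(d^\ell)$ w.o.p. Hence $R_\ell=(1+o(1))\|f_{\ell-1}\|^2$ w.o.p.

**The term $J_\ell$.** Classes have weight $O(d^2)$, so $J_\ell=O(nd^{\ell+2})$. This is $o(nd^{2\ell})$ if $\ell\ge3$.

For $\ell=2$, take distinct vertices $v,y,y'$ and condition on the pairs that meet $\{v,y'\}$. By (7), $y$ has the same degree as $y'$ with conditional probability $O(d^{-1/2})$. Therefore $\mathbb E\sum_iH_i(v)^2=O(d^{3/2})$, and so $\mathbb E\max_iH_i(v)=O(d^{3/4})$. Part 3 of Lemma A.3 now gives $J_2=O_P(nd^{15/4})=o_P(nd^4)$.

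**The other rounds.** For $2\le j<\ell$, (6) gives $S_j=o(nd^{2\ell})$. Now let $\ell<j\le h$, so that $d^\ell\gg n\log n$.

If $\ell=2$, Theorem 3.1 gives $S_j=nW^2+O(n^2d)=nW^2+o(nd^4)$.

If $\ell\ge3$, then by (9) a vertex outside $B_{\ell-1}(v)$ has no neighbour in $\Gamma_{\ell-1}(v)$ with conditional probability at most $e^{-cd^\ell/n}$. So w.o.p. the diameter is at most $\ell$, and $R_j=nW^2$. Moreover $J_j=O(nWd^2)=O(n^2d^3)$, which is $o(nd^{2\ell})$ because $n\ll d^\ell$ and $d^3\le d^\ell$. This proves (4).

**The first round under the null.** If $\mathbf q=\mathbf p$, the Stein identity shows that $\sum_v\xi_{1,v}$ in (5) has mean zero. The vector $\xi_{1,v}$ depends only on the pairs containing $v$, and $\|\xi_{1,v}\|\le\sqrt2\,\omega(v)$. Changing one indicator $X_t$ thus changes the sum by a vector of expected squared norm $O(d^2)$. The Efron–Stein inequality, applied to each coordinate, gives
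$$\mathbb ES_1\le Cd^2\sum_tp_t(1-p_t)=O(nd^3).\qquad∎$$

### C.5 Proof of Theorem 4.2, Except Part 2

The null is the special case $\kappa\equiv1$, for which $\Lambda_\ell=4$ and $\gamma=1$. Under either model, the number of edges has mean $N\rho+O(d)$ and variance $(1+o(1))N\rho$. Also $\mu\sim nd$ and $\sigma^2\sim nd/2$. So under either model, whenever $1\le d\ll n$,
$$nW^2=n\mu^2+\sqrt2\,n^{5/2}d^{3/2}\,(Z+o_P(1)),\qquad Z\Rightarrow\mathcal N(0,1).\tag{10}$$

Since $\mathbf 1^\top\mathbf q^j\mathbf 1\sim nd^jm_j$ and $\mathbf p\mathbf 1=(n-1)\rho\mathbf 1$, the squared norm in (4) is $(1+o(1))\Lambda_\ell\,nd^{2\ell}$.

Blakley and Roy (1965) prove that $\mathbf u^\top M^j\mathbf u\ge(\mathbf u^\top M\mathbf u)^j$ for every integer $j\ge1$, whenever the symmetric matrix $M$ and the unit vector $\mathbf u$ have non-negative entries. Taking $M=A$ and $M=A^2$ gives, under the alternative,
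$$\Lambda_\ell\ge m_2^\ell+2+m_2^{\ell-1}>4 .$$

In part 1, and when $h=2$, we have either $\ell=h$, or both $\ell\ge3$ and $n\ll d^\ell$. In the second case $n^{5/2}d^{3/2}\ll nd^{3(\ell+1)/2}\le nd^{2\ell}$. In both cases, (4) and (10) give
$$\frac{T_h-(h-\ell)n\mu^2}{nd^{2\ell}}=\frac{S_1}{nd^{2\ell}}+\Lambda_\ell+o_P(1).$$
Under the null this tends to $4$, because $\mathbb ES_1=O(nd^3)$. Under the alternative it is at least $\Lambda_\ell-o_P(1)$. The power therefore tends to $1$.

In part 3, we have $\ell=2$ and $S_1=O_P(n^2d^2)=o_P(nd^4)$. Hence
$$T_h-(h-2)n\mu^2-4nd^4=\sqrt2\,(h-2)\,n^{5/2}d^{3/2}\,(Z+o_P(1))+nd^4\,(\Lambda_2-4+o_P(1)).$$
If $\theta<\infty$, divide by $\sqrt2(h-2)n^{5/2}d^{3/2}$. The limit law is $\mathcal N(0,1)$ under the null and $\mathcal N(\tau,1)$ under the alternative, which gives the stated power. If $\theta=\infty$, divide by $nd^4$. The limits in probability are then $0$ and $\Lambda_2-4>0$, so the power tends to $1$. ∎

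### C.6 Proof of Theorem 4.2, Part 2

Put $\lambda=d^2/n$, so that $\lambda\to\infty$ and $\lambda=(\beta+o(1))\log n$. The estimates below apply to both models, with $\gamma=1$ for the null.

With probability tending to one, $\mathbf X$ is separated, all degrees have order $d$, and any two vertices have $O(\log n)$ common neighbours. The diameter is also at most three. Indeed, after exposing the pairs at two vertices at distance more than two, the probability that no edge joins their neighbourhoods is at most $e^{-c\rho d^2}$. We work on these events.

Let $F_v$ be the complement of $B_2(v)$. Then $r_3(v)=W-w(F_v)$, and $R_\ell=nW^2$ for $\ell\ge4$. The deficit $D=nW^2-R_3$ satisfies
$$W\sum_vw(F_v)\le D\le2W\sum_vw(F_v).\tag{11}$$

**Bounding $J_3$.** Let $s,t$ lie in the same $(v,3)$-class. The terms in which $s$ meets $B_1(v)$ contribute at most $Cd^2\sum_vr_2(v)=O(nd^4)$.

In the remaining terms, neither $s$ nor $t$ meets $B_1(v)$, by Lemma A.1. By Lemmas A.1 and A.2, the set
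$$G=\{y\in\Gamma_1(v): s\text{ meets }\Gamma_1(y)\}$$
is unchanged if $s$ is replaced by $t$. It is non-empty and has size $O(\log n)$. For any vertices $a\ne y$, the bound on common neighbours gives
$$\sum_{b\in\Gamma_1(y)\setminus\{a\}}w_{ab}\le|\Gamma_1(a)\cap\Gamma_1(y)|+\rho\Delta=O(\log n).\tag{12}$$

Suppose that $t$ does not meet $F_v$. Then both its vertices lie in $\bigcup_{y\in G}\Gamma_1(y)$ and outside $G$. For given $v$ and $s$, such pairs $t$ have total weight $O(d\log^3n)$ by (12). These terms, and by symmetry those in which $s$ does not meet $F_v$, contribute $O(nWd\log^3n)$.

Suppose finally that both $s$ and $t$ meet $F_v$. Then both join $F_v$ to $\Gamma_1(y)$ for a common $y\in\Gamma_1(v)$. By (12), these terms contribute at most $Cd\log^2n\sum_v|F_v|^2$. As every weight is at least $\rho$, we have $|F_v|^2\le1+4w(F_v)/\rho$. By (11), the contribution is $O(nd\log^2n+Dd^{-1}\log^2n)$. Altogether,
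$$J_3=o(D)+O(n^3\log^4n).$$

**The later rounds.** For $\ell\ge4$, two members of a $(v,\ell)$-class either share a $(v,3)$-class or both lie inside $F_v$. Since classes have weight $O(d^2)$, (11) gives
$$J_\ell\le J_3+Cd^2\sum_vw(F_v)=J_3+o(D).$$
Also $S_1+S_2=O(nd^4)$ by (6). Therefore
$$T_h=(h-2)nW^2-(1+o(1))D+O(n^3\log^4n).\tag{13}$$

**The size of $D$.** If $a,b\in F_v$, then no other vertex is adjacent both to $v$ and to one of $a,b$. The latter event is independent of $X_{ab}$, and its probability is
$$\prod_{y\notin\{v,a,b\}}\{1-q_{vy}(q_{ay}+q_{by}-q_{ay}q_{by})\}\le e^{-(2\gamma+o(1))\lambda}.$$
Thus $\mathbb E\sum_vw(F_v)\le Cn^2d\,e^{-(2\gamma+o(1))\lambda}$. By (11) and Markov's inequality, with probability tending to one,
$$D\le n^3d^2e^{-(2\gamma+o(1))\lambda}.\tag{14}$$

Now suppose that $\gamma\beta<1$, and let the groups $i,j$ attain the minimum defining $\gamma$. W.o.p., each $v$ in group $i$ has $(1+o(1))d\pi_k\kappa_{ik}$ neighbours in each group $k$. Given $\Gamma_1(v)$, the vertices $u\notin B_1(v)$ of group $j$ lie in $F_v$ independently, with probabilities
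$$\prod_{y\in\Gamma_1(v)}(1-q_{uy})=e^{-(\gamma+o(1))\lambda}\ge n^{c-1}.$$
By Chernoff's bound, w.o.p. $|F_v|\ge ne^{-(\gamma+o(1))\lambda}$ for all $v$ in group $i$. Since $w(F_v)\ge\rho\binom{|F_v|}2$, (11) gives
$$D\ge n^3d^2e^{-(2\gamma+o(1))\lambda}.\tag{15}$$

**Comparing the two models.** The fluctuation scale in (10) is $n^{13/4+o(1)}$. The right sides of (14) and (15) are $n^{4-2\gamma\beta+o(1)}$.

If $\beta>\beta_*$, then under both models the last two terms in (13) are negligible on that scale. By (10), $T_h$ then has the same normal limit under both models, with the same centring and scaling. The power tends to $\alpha$.

If $\beta<\beta_*$ and $\gamma\ne1$, choose $\gamma'$ strictly between $\gamma$ and $1$ with $\gamma'\beta<3/8$. By (10) and (13)–(15), the ratio
$$\frac{(h-2)n\mu^2-T_h}{n^3d^2e^{-2\gamma'\lambda}}$$
tends in probability to $\infty$ under the model with the smaller value of $\gamma$, and to $0$ under the other model. The two-sided test therefore has power tending to $1$. ∎
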